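\documentclass[a4paper,twoside,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bbm,mathrsfs}
\usepackage{hyperref}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Mixed HK dynamics without a stubbornness gap]{Mixed Hegselmann-Krause Dynamics without a Stubbornness Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks

\begin{abstract}
In the mixed Hegselmann-Krause (HK) model with group interaction, each agent chooses a degree of stubbornness at every step and moves part of the way to the average opinion of its neighbors. Li's theorems on asymptotic stability keep the stubbornness of the active agents bounded away from $1$, and they rest on a bound for the sum of the squared moves. We determine how far the hypothesis and the bound can be improved. On the complete social graph with all agents active, asymptotic stability holds if the stubbornness at the $t$-th step is at most $1-1/(2t)$, and seven agents in the plane show that the constant $1/2$ is optimal. With unrestricted stubbornness, six agents in the plane can make moves exceeding any nonincreasing sequence of small $\ell^2$ norm, so an opinion can travel an infinite distance. For $n\geq6$ agents on a fixed social graph, confidence threshold $1$ and small $\delta$, the worst-case number of moves of length at least $\delta$ is of order $n^2/\delta^2$ in every dimension $d\geq2$. On the line, in contrast, the total distance traveled on any fixed social graph is bounded by a polynomial in $n$.
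\end{abstract}

\maketitle

\section{Introduction}
In the Hegselmann-Krause (HK) model \cite{HK}, every agent repeatedly replaces its opinion with the average of the opinions within a confidence threshold of its own. The mixed model lets an agent go only part of the way to this average. It is studied under the name of inertial HK system in \cite{CW}, deterministically in \cite{mHK}, and with a social graph and randomly activated agents in \cite{mHK2}. We consider the group interaction of \cite{mHK2} and scale the confidence threshold to $1$. Given a set of agents $[n]=\{1,\ldots,n\}$ and a simple undirected \emph{social graph} $G=([n],E)$, the update rule is
\begin{equation}\label{model}
x_i(t+1)=\alpha_i(t)x_i(t)+\frac{1-\alpha_i(t)}{|\mathscr{N}_i(t)|}\sum_{j\in\mathscr{N}_i(t)}x_j(t),
\end{equation}
where $x_i(t)\in\mathbf{R}^d$ is the opinion of agent $i$, $\alpha_i(t)\in[0,1]$ is its degree of stubbornness, and
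$$\mathscr{N}_i(t)=\{i\}\cup\{j:(i,j)\in E\ \hbox{and}\ \norm{x_i(t)-x_j(t)}\leq1\}.$$
The norm is Euclidean. A \emph{trajectory} is a solution of \eqref{model} for any choice of the $\alpha_i(t)$. The agents in $U_t=\{i:\alpha_i(t)<1\}$ are \emph{active} at time $t$.

\begin{definition}
The \emph{length} of an edge $(i,j)\in E$ at time $t$ is $\norm{x_i(t)-x_j(t)}$. The \emph{profile} at time $t$ is the graph on $[n]$ formed by the edges of length at most $1$. Agents adjacent in the profile are \emph{neighbors}.
\end{definition}

\begin{definition}
A component of a profile is \emph{$\delta$-trivial} if its opinions form a set of diameter at most $\delta$. As in \cite{mHK2}, a trajectory is \emph{asymptotically stable} if for every $\delta>0$, all components of the profile are $\delta$-trivial at all sufficiently large times.
\end{definition}

\begin{definition}
The \emph{kinetic $s$-energy} \cite{Ch,CW} of a trajectory is
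$$K(s)=\sum_{t\geq0}\sum_{i\in[n]}\norm{x_i(t+1)-x_i(t)}^s.$$
In particular, $K(1)$ is the total distance traveled.
\end{definition}

For the nondeterministic model, we use the following terms.
\begin{itemize}
\item An \emph{activation law} is the distribution of a random set $U\subset[n]$ such that $p:=\min_iP(i\in U)>0$.
\item A \emph{strategy} for this law is a random sequence $\alpha(t)\in[0,1]^n$ such that $U_t$ has the given law and is independent of $\mathscr{F}_t=\sigma(x(0),\alpha(0),\ldots,\alpha(t-1))$.
\end{itemize}
Thus the sets $U_t$ are independent and identically distributed, as in \cite{mHK2}. Unlike there, the stubbornness of an active agent may depend on the time and on the past, and our examples use this freedom. The law $U=[n]$ means that all agents are always active.

Asymptotic stability is obtained in \cite{mHK,mHK2} under a \emph{stubbornness gap}: $1-\alpha_i(t)$ is bounded away from zero over all $t$ and all $i\in U_t$. The main tool is the inequality
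\begin{equation}\label{K2}
K(2)\leq n^2/4,
\end{equation}
which for the complete social graph is due to Chazelle and Wang \cite{CW} and needs no gap. If there is a gap and all agents are always active, then $K(s)$ is finite for all $s>0$ by \cite{Ch}. Chazelle and Wang point out that \eqref{K2} alone does not rule out an infinite distance traveled. We know of no earlier trajectory of \eqref{model} with $K(1)=\infty$, and of no earlier threshold for the rate at which the gap may close.

The closest known examples change the model. With unequal confidence thresholds, the neighbor graph can switch forever along a convergent trajectory \cite{HOW}, and opinions need not converge \cite{ET}. For non-Euclidean $\ell_q$ norms in dimension at least three, stubborn agents can sustain periodic orbits \cite{PZ}. Our examples have one threshold and the Euclidean norm. The first of them shares two features with those of \cite{HOW}: mirror symmetry, and limiting distances equal to the threshold.

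The social graph is fixed throughout this paper. It may vary in \cite{mHK2}, but then our questions have trivial answers. If $1-\alpha_i(t)\to0$, two agents who are linked only at sufficiently sparse times never come close. Also, an agent with $\alpha_i=0$ who is linked alternately to motionless agents at $0$ and $1$ can oscillate between $1/3$ and $2/3$, so even \eqref{K2} fails.

\section{Main results}
The first theorem replaces the gap with the condition
\begin{equation}\label{H}
1-\alpha_i(t)\geq\eta_t\quad\hbox{for all $t\geq0$ and $i\in U_t$}.
\end{equation}
When all agents are always active, $n\geq7$ and $d\geq2$, it identifies exactly the nonincreasing sequences $(\eta_t)$ that guarantee asymptotic stability on the complete social graph.

\begin{theorem}\label{Thm:stab}
Assume that $G$ is complete. Let $(\eta_t)_{t\geq0}\subset(0,1)$ be nonincreasing and let
$$\Lambda_t=\prod_{s<t}\big(1-p+p(1-\eta_s)^2\big).$$
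\begin{itemize}
\item[(i)] If $\inf_t\eta_t/\Lambda_t>0$, then under every strategy satisfying \eqref{H}, the trajectory is asymptotically stable almost surely.
\item[(ii)] Assume that $U_t=[n]$ for all $t$, so that $p=1$, and that $n\geq7$ and $d\geq2$. If $\inf_t\eta_t/\Lambda_t=0$, then there is a trajectory satisfying \eqref{H} whose profile has a component of diameter greater than $2$ at infinitely many times.
\end{itemize}
\end{theorem}

The opinions in (ii) converge, but three clusters connect and separate forever. In particular, the natural condition $\sum_t\eta_t=\infty$ does not guarantee asymptotic stability. The transition occurs at a constant multiple of $1/t$.

\begin{corollary}\label{cor:half}
Assume that $G$ is complete and $\eta_t=\min\{1/2,c/(t+1)\}$ with $c>0$. If $c\geq1/(2p)$, then \eqref{H} implies asymptotic stability almost surely. If $c<1/(2p)$, $n\geq7$ and $d\geq2$, then for the law with $P(U=[n])=p$ and $P(U=\varnothing)=1-p$, there are initial opinions and a strategy satisfying \eqref{H} under which asymptotic stability fails almost surely.
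\end{corollary}

Next, we drop \eqref{H} and ask whether \eqref{K2} can be improved. Already for six agents, nothing stronger than square summability holds.

\begin{theorem}\label{Thm:six}
There is $c_0>0$ with the following property. Assume that $G$ is complete, $n=6$ and $d=2$. Let $(\delta_k)_{k\geq0}$ be positive and nonincreasing with $\sum_k\delta_k^2\leq c_0$.
\begin{itemize}
\item[(i)] There is a trajectory, with one active agent at each time, along which a fixed agent moves by more than $\delta_k$ at time $5k+4$ for all $k\geq0$.
\item[(ii)] For every activation law, there are initial opinions and a strategy under which, almost surely, there are times $t_0<t_1<\cdots$ such that a fixed agent moves by more than $\delta_k$ at time $t_k$ for all $k\geq0$.
\end{itemize}
In particular, taking $\delta_k$ proportional to $1/(\sqrt{k+2}\,\log(k+2))$ gives $K(s)=\infty$ for all $0<s<2$.
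\end{theorem}

With a suitable social graph, the factor $n^2$ in \eqref{K2} is attained as well, and it is attained at every small scale.

\begin{theorem}\label{Thm:count}
Let $M_d(n,\delta)$ be the largest number of times at which some agent moves by at least $\delta$, over all social graphs on $[n]$ and all trajectories in $\mathbf{R}^d$. There is an absolute constant $c_1>0$ such that for $d\geq2$, $n\geq6$ and $0<\delta\leq c_1$,
$$\frac{c_1n^2}{\delta^2}\leq M_d(n,\delta)\leq\frac{n^2}{4\delta^2}.$$
\end{theorem}

The last theorem shows that Theorems \ref{Thm:six} and \ref{Thm:count} need two dimensions. We do not claim that its exponent is optimal.

\begin{theorem}\label{Thm:line}
There is an absolute constant $C$ such that for $d=1$, every trajectory on every social graph satisfies $K(1)\leq Cn^{11}$. In particular, $M_1(n,\delta)\leq Cn^{11}/\delta$.
\end{theorem}

\section{The mixed model}
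We begin with two lemmas that hold in every dimension. Write $j\sim i$ if $i$ and $j$ are neighbors at time $t$, and let $d_i$ be the degree of $i$ in the profile. Suppressing $t$, set
$$f_i=\sum_{j\sim i}(x_j-x_i)\quad\hbox{and}\quad\Delta_i=x_i(t+1)-x_i(t)=\frac{1-\alpha_i}{d_i+1}f_i.$$
The first lemma is a form of the energy inequality of \cite{CW,mHK}. As in \cite{BHK}, the energy is summed over the social edges only.

\begin{lemma}\label{energy}
Let $Z(t)=\sum_{(i,j)\in E}\norm{x_i(t)-x_j(t)}^2\wedge1$, each edge being counted once. Let $B(t)$ be the sum of $\big|\norm{x_i(t+1)-x_j(t+1)}^2-1\big|$ over the edges that belong to exactly one of the profiles at times $t$ and $t+1$. Then,
$$Z(t)-Z(t+1)\geq2\sum_{i\in[n]}\frac{\norm{f_i}\,\norm{\Delta_i}}{d_i+1}+B(t).$$
In particular, $Z$ is nonincreasing and \eqref{K2} holds.
\end{lemma}

\begin{proof}
Comparing the two energies edge by edge, $Z(t)-Z(t+1)-B(t)$ is the sum of $\norm{x_i-x_j}^2-\norm{x_i+\Delta_i-x_j-\Delta_j}^2$ over the edges of the profile at time $t$. This sum equals
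$$2\sum_i\langle f_i,\Delta_i\rangle-\sum_{\{i,j\}:\,i\sim j}\norm{\Delta_i-\Delta_j}^2\geq2\sum_i\big(\norm{f_i}\,\norm{\Delta_i}-d_i\norm{\Delta_i}^2\big).$$
The claims follow from $\norm{\Delta_i}\leq\norm{f_i}/(d_i+1)$ and $0\leq Z\leq n^2/2$.
\end{proof}

The second lemma uses a projection argument similar to one in \cite{BHK}.

\begin{lemma}\label{force}
If some component of the profile is not $\delta$-trivial, then $\norm{f_i}\geq\delta/n^2$ for some $i$.
\end{lemma}

\begin{proof}
Some edge $(k,l)$ of the profile has length at least $\delta/n$. Let $e$ be the unit vector in the direction of $x_l-x_k$ and let $S=\{i:\langle x_i,e\rangle\leq\langle x_k,e\rangle\}$. The edges inside $S$ cancel in $\sum_{i\in S}\langle f_i,e\rangle$, and each edge leaving $S$ contributes a positive amount. Hence, this sum is at least $\delta/n$.
\end{proof}

The threshold in Theorem \ref{Thm:stab} comes from a comparison of two energies. At time $t$, the energy left inside the clusters is at most of order $\Lambda_t$, whereas a contact between clusters costs at least order $\eta_t$. The example shows that a contact can be made and undone whenever there is enough energy to pay for it.

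\begin{proof}[\bf Proof of Theorem~\ref{Thm:stab}]
\noindent{\rm (i)}\ Let $\beta_t=1-p+p(1-\eta_t)^2$, so that $p\eta_t\leq1-\beta_t\leq2p\eta_t$. We have $\sum_t\eta_t=\infty$, since otherwise $\Lambda_t$ is bounded away from zero while $\eta_t\to0$. Fix $0<\delta\leq1/n$ and let $\kappa=\delta^2/n^6$. Call a time \emph{good} if all components are $\delta$-trivial, and \emph{bad} otherwise. It suffices to show that almost surely there are finitely many bad times.

At a bad time, the agent given by Lemma \ref{force} is active with conditional probability at least $p$. By Lemma \ref{energy} and \eqref{H},
\begin{equation}\label{bad}
P\big(Z(t)-Z(t+1)\geq2\kappa\eta_t\,\big|\,\mathscr{F}_t\big)\geq p.
\end{equation}
At a good time, every component $S$ is a clique. Let $\bar x_S$ be its average opinion. Then, $Z(t)=N(t)+I(t)$, where $N(t)$ is the number of nonadjacent pairs and
$$I(t)=\sum_S\sum_{\{i,j\}\subset S}\norm{x_i-x_j}^2=\sum_S|S|\sum_{i\in S}\norm{x_i-\bar x_S}^2<\frac12.$$
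Let $I^+(t)=\sum_S|S|\sum_{i\in S}\alpha_i^2\norm{x_i-\bar x_S}^2$. Since $x_i(t+1)-\bar x_S=\alpha_i(x_i-\bar x_S)$ and the average minimizes the sum of squared distances,
\begin{equation}\label{good}
Z(t+1)\leq N(t)+I^+(t)\quad\hbox{and}\quad\E(I^+(t)\,|\,\mathscr{F}_t)\leq\beta_tI(t).
\end{equation}
As $Z$ is bounded and nonincreasing, \eqref{bad} and \eqref{good} show that
$$\sum_{t\ \rm bad}\eta_t+\sum_{t\ \rm good}\eta_tI(t)$$
has finite expectation. Hence, almost surely $I(t)\to0$ along some sequence of good times, and the limit of $Z$ is an integer.

Fix integers $N,T\geq0$ and work on the event $\{Z(T)\leq N+\kappa/2\}\in\mathscr{F}_T$. For $t\geq T$, set
$$Y_t=Z(t)-N\quad\hbox{and}\quad M_t=(1+Y_t/\Lambda_t)\mathbbm{1}\{Y_t\geq0\}.$$
If $Y_t<0$, then $M_t=M_{t+1}=0$. If $Y_t\geq0$, then $M_{t+1}\leq1+Y_t/\Lambda_{t+1}$, and there are three cases.
\begin{itemize}
\item If $t$ is good, then $N(t)=N$ and $I(t)=Y_t$, so $\E(M_{t+1}|\mathscr{F}_t)\leq M_t$ by \eqref{good}.
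\item If $t$ is bad and $Y_t\geq2\kappa\eta_t$, then \eqref{bad} and $(1-\beta_t)Y_t\leq p\kappa\eta_t$ give
$$\E(M_{t+1}|\mathscr{F}_t)\leq1+\frac{Y_t-2p\kappa\eta_t}{\Lambda_{t+1}}\leq1+\frac{\beta_tY_t-p\kappa\eta_t}{\Lambda_{t+1}}\leq M_t-p\kappa\frac{\eta_t}{\Lambda_t}.$$
\item If $t$ is bad and $Y_t<2\kappa\eta_t$, then \eqref{bad} and $\beta_t\geq1-p$ give
$$\E(M_{t+1}|\mathscr{F}_t)\leq(1-p)(1+Y_t/\Lambda_{t+1})\leq M_t-p.$$
\end{itemize}
Thus $M$ is a nonnegative supermartingale whose conditional decrease at each bad time with $Y_t\geq0$ is at least a positive constant. Almost surely, there are finitely many such times. This holds for all $N$ and $T$ simultaneously, and we conclude by taking $N=\lim_tZ(t)$ and $T$ large.\\

\noindent{\rm (ii)}\ We use seven agents in the plane and place any others far away from them and from each other. Agents $1$ and $2$ have opinions $(-1+z_1,0)$ and $(-1-z_2,0)$ with $0<z_1,z_2\leq1/12$. Agents $3$ and $4$ are their mirror images in the vertical axis and use the same stubbornness. Agents $5,6,7$ have opinions $(0,y_i)$ with $|y_i|\leq1/2$. Let $R=\min_i|y_i|$. If $2z_1<R^2$, then $(1-z_1)^2+R^2>1$, so the profile consists of the cliques $\{1,2\}$, $\{3,4\}$ and $\{5,6,7\}$.

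Call the configuration \emph{resting} if $z_1=z_2=z$, $y_5+y_6+y_7=0$ and $3z\leq R^2$. Start from any resting configuration. As long as $\eta_t>z/6000$, \emph{wait}: use stubbornness $(1-\eta_t)^2$ for agents $1$ to $4$ and $1-\eta_t$ for agents $5$ to $7$. This multiplies both $z$ and $R^2$ by $(1-\eta_t)^2$. The configuration therefore remains resting, and $z/\Lambda_t$ stays constant. Since $\liminf_t\eta_t/\Lambda_t=0$, we reach a time $t$ with $\eta:=\eta_t\leq z/6000$.

Let $\rho=\sqrt\eta$, so that $R\geq134\rho$. After relabeling and reversing the vertical axis if necessary, $y_5,y_6<0<y_7$. The next four configurations are
$$\begin{array}{c|c|c|c}
\hbox{time}&z_1&z_2&(y_5,y_6,y_7)\\ \hline
t+1&2\eta&2\eta&\rho\,(-47,-5,67)\\
t+2&\eta&\eta&\rho\,(-21,0,36)\\
t+3&(1-\eta)\eta+\eta/3&(1-\eta)\eta&\rho\,(-8,3,5)\\
t+4&\eta/6&\eta/6&\rho\,(-4,3/2,5/2)
\end{array}$$
At times $t+1$, $t+3$ and $t+4$, we have $2z_1<R^2$, so the profile consists of the three cliques. At time $t+2$, it has exactly two more edges, $(1,6)$ and $(3,6)$. The four steps are realized as follows.
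\begin{itemize}
\item At time $t$, the update multiplies each $z_i$ and $y_i$ by $\alpha_i$. The required factors lie in $(0,1/2]$ because $z\geq4\eta$ and $R\geq134\rho$.
\item At time $t+1$, the $y_i$ have average $5\rho$. All agents use $\alpha_i=1/2$.
\item At time $t+2$, the neighborhood averages are $(-2/3,0)$ for agent $1$, $(-1,0)$ for agent $2$, $(0,3\rho)$ for agent $6$, and $(0,5\rho)$ for agents $5$ and $7$. Take $\alpha_1=\alpha_2=1-\eta$, $\alpha_5=1/2$ and $\alpha_6=\alpha_7=0$.
\item At time $t+3$, agents $1$ and $2$ have average $(-1+\eta/6,0)$, and the $y_i$ have average $0$. Take $\alpha_1=0$, $\alpha_2=2/(7-6\eta)$ and $\alpha_5=\alpha_6=\alpha_7=1/2$.
\end{itemize}
All these values are at most $1-\eta$, so \eqref{H} holds because $(\eta_s)$ is nonincreasing. At time $t+2$, the seven agents form a component of diameter greater than $2$. At time $t+4$, the configuration is resting again, so the procedure can be repeated forever.
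\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:half}]
Here $\beta_t=1-2pc/t+O(t^{-2})$, so $\Lambda_t$ is of order $t^{-2pc}$. If $2pc\geq1$, Theorem \ref{Thm:stab}(i) applies.

If $2pc<1$, carry out the steps of the construction in (ii) only at the times with $U_t=[n]$. The construction does not look ahead, so this defines a strategy, and \eqref{H} holds as before. The series $\sum_s(\mathbbm{1}\{U_s=[n]\}-p)\log(1-\eta_s)$ converges almost surely, since its terms are independent and centered with summable variances. On that event, an endless waiting period would have $z$ of order $t^{-2pc}$ and hence $\eta_t/z\to0$, which is impossible. Therefore, every waiting period ends.
\end{proof}

\section{The mixed model in the plane}
The six agents of Theorem \ref{Thm:six} are a \emph{trailer} $a$ near $(-1,0)$, an \emph{oscillator} $o$ near $(0,0)$, two \emph{leaders} near $(1,0)$, and two \emph{anchors} near $b=(7/4,3/8)$. The oscillator is balanced between the trailer and one of the leaders. Pulled by the anchors, the leaders take turns stepping out of its range. If their sideways offset is $r$, each exchange moves the oscillator sideways by order $r$, while the whole group needs to advance only by order $r^2$.

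Throughout this section, $\gamma$ is a sufficiently small absolute constant, and the constants in $O(\cdot)$ do not depend on $\gamma$. Given $(\delta_k)$ as in Theorem \ref{Thm:six}, set
$$r_k=10\delta_k\quad\hbox{and}\quad w_k=\frac1\gamma\sum_{j\geq0}(r_j^2+r_j-r_{j+1})(1+\gamma)^{-|j-k|}.$$
Then, $\sum_kw_k\leq3\gamma^{-2}(100c_0+10\sqrt{c_0})$. Choosing $c_0$ small in terms of $\gamma$, we have
\begin{equation}\label{seq}
r_k^2+|r_{k+1}-r_k|\leq\gamma w_k,\quad|w_{k+1}-w_k|\leq\gamma w_k,\quad r_0+20\sum_{j\geq0}w_j<\gamma.
\end{equation}

\begin{definition}
Let $r=r_k$ and $w=w_k$. Name the leaders $u$ and $v$, exchanging the names whenever $k$ increases by one. A configuration is \emph{$k$-ready} if the following conditions hold.
\begin{itemize}
\item[(R1)] The trailer, the leaders and the anchors are at distance less than $\gamma+20\sum_{j<k}w_j$ from $(-1,0)$, $(1,0)$ and $b$, respectively.
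\item[(R2)] In coordinates given by an orientation-preserving isometry,
\begin{align*}
x_a&=(-1+5w,\,0),&x_o&=(\xi_1w,\,y),\\
x_u&=(1-3w+\xi_2w,\,0),&x_v&=(1+w+\xi_3w,\,h),
\end{align*}
where $h=(-1)^kr+5w+\xi_4w$ and
$$|\xi_1|,|\xi_2|<1/10,\qquad|\xi_3|,|\xi_4|<1/20,\qquad|y|<r/2+2w.$$
\end{itemize}
\end{definition}

The isometry is determined by $x_a$ and $x_u$ and depends continuously on them, so the $k$-ready configurations form an open set. By (R1), it is within $O(\gamma)$ of the identity. The \emph{initial configuration} is given by (R2) in the original coordinates with $k=0$, $y=0$ and all $\xi_i=0$, and with both anchors at $b$. It is $0$-ready by \eqref{seq}.

\begin{lemma}\label{round}
From any $k$-ready configuration, five successive moves by the single agents $a,o,u,u,o$ lead to a $(k+1)$-ready configuration. The last move is longer than $\delta_k$. At the start of each move, the moving agent is not at distance exactly $1$ from any other agent.
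\end{lemma}

\begin{proof}
We use the coordinates of (R2) and write $\approx$ for equality up to $O(\gamma w)$. By \eqref{seq}, we have $(r+w)^2\approx0$, $r_{k+1}\approx r$ and $w_{k+1}\approx w$. The second coordinates of $a,o,u,v$ will remain $O(r+w)$. Hence, the distance from $o$ to any of $a,u,v$ is $\approx$ the absolute difference of their first coordinates. All other distances are bounded away from $1$: the leaders and the anchors form a clique, $a$ is adjacent to none of them, and $o$ is not adjacent to the anchors.

It follows that $f_u=(1/2,3/4)+O(\gamma)$ if $u\sim o$, and $f_u=(3/2,3/4)+O(\gamma)$ otherwise. We use this only through the following property.
\begin{itemize}
\item[(F)] Leader $u$ can move by any distance in $(0,1/10]$. It moves to the right, with slope $3/2+O(\gamma)$ if $u\sim o$ and with slope $1/2+O(\gamma)$ otherwise.
\end{itemize}

\noindent\emph{Move 1.} The only neighbor of $a$ is $o$. Agent $a$ increases its first coordinate by $4w$, so that $x_a\approx(-1+9w,0)$.

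\noindent\emph{Move 2.} The neighbors of $o$ are $a$ and $u$. With $\alpha_o=0$, we get
$$x_o\approx\big((2+\xi)w,\ y/3\big),\quad\hbox{where}\quad\xi=(\xi_1+\xi_2)/3\quad\hbox{and}\quad|\xi|<1/15.$$

\noindent\emph{Move 3.} Leader $u$ is a neighbor of $o$. It increases its first coordinate by $s_1w$, where $s_1=6+\xi_4+\xi_2/2$. That coordinate now exceeds $1+2.8w$, so $u$ is no longer a neighbor of $o$.

\noindent\emph{Move 4.} Leader $u$ increases its first coordinate by $s_2w$, where $s_2=2-\xi_4-3\xi_2/2$. By (F),
$$x_u\approx\big(1+5w,\ (3s_1+s_2)w/2\big)=\big(1+5w,\ (10+\xi_4)w\big).$$

\noindent\emph{Move 5.} The neighbors of $o$ are now $a$ and $v$. With $\alpha_o=0$, we get
$$x_o\approx\big(4w+(\xi+\xi_3)w/3,\ y/9+h/3\big).$$

The last move changes the first coordinate of $o$ by more than $1.9w$. It changes the second by $\approx h/3-2y/9$, hence by at least $2r/9-2.2w$ in absolute value. The first bound is at least $r/10$ if $w\geq r/19$, and the second exceeds $r/10$ otherwise. Thus the move is longer than $\delta_k$.

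It remains to check that the new configuration is $(k+1)$-ready. The trailer and the leaders moved by less than $20w$, which gives (R1). The line from $x_a$ to $x_v$ makes an angle $\approx h/2$ with the first axis. Therefore, a point $(X,Y)$ with $|X|\leq2$ and $Y=O(r+w)$ has new coordinates $\approx(X-4w,\ Y-(X+1)h/2)$. In the new coordinates,
\begin{align*}
x_o&\approx\big((\xi+\xi_3)w/3,\ y/9-h/6\big),\\
x_v&\approx(1-3w+\xi_3w,\ 0),\\
x_u&\approx\big(1+w,\ (-1)^{k+1}r+5w\big).
\end{align*}
After the leaders exchange names, the new values of $\xi_1,\xi_2,\xi_3,\xi_4$ are $(\xi+\xi_3)/3$, $\xi_3$, $0$, $0$, up to $O(\gamma)$. The new value of $|y|$ is less than $r/4+1.1w$. This gives (R2).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:six}]
\noindent{\rm (i)}\ Start from the initial configuration and apply Lemma \ref{round} for $k=0,1,2,\ldots$ We call each application a \emph{round}.\\

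\noindent{\rm (ii)}\ Given a $k$-ready configuration, fix the five degrees of stubbornness provided by Lemma \ref{round}. By the last assertion of the lemma, each of the five updates is continuous near the configuration to which it is applied. Hence, there is $0<\tau<1$ such that the first two assertions remain true if, during the round, each agent undergoes additional displacements of total length at most $\tau$.

Perform the five moves in order, each at the next time its agent is active. Every other active agent $i$ uses $1-\alpha_i(t)=\tau2^{-t-1}$, and so moves by at most this amount. Almost surely, every agent is active infinitely often, so all rounds are completed.
\end{proof}

For Theorem \ref{Thm:count}, one pair of leaders drives order $n$ oscillators at once. The oscillators and trailers are then returned to their initial opinions and used again, order $n$ times.

\begin{proof}[\bf Proof of Theorem~\ref{Thm:count}]
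The upper bound follows from \eqref{K2}. For the lower bound, we may assume that $d=2$ and $\delta^2\leq c_0/2$. Let $k_0=\lfloor c_0/(2\delta^2)\rfloor\geq c_0/(4\delta^2)$, and choose $(\delta_k)$ as in Theorem \ref{Thm:six} with $\delta_k=\delta$ for $k<k_0$. Let $m=\lfloor n/72\rfloor$. Agents that we do not use are isolated in $G$. If $m<1/\gamma$, then $n$ is bounded by an absolute constant, and Theorem \ref{Thm:six}(i) gives the result. Assume from now on that $m\geq1/\gamma$.

The \emph{hosts} are $m$ trailers and $m$ oscillators, linked in pairs. Hosts of the same kind start with the same opinion, and whenever they are to move, all $m$ of them do so one after another. They will stay within $O(\gamma)$ of $(-1,0)$ and $(0,0)$, respectively. There are also three groups of motionless anchors, and $m$ teams of six \emph{visitors}. Each visitor is linked to all hosts of one kind, to one group of anchors, and to nine motionless \emph{launchers} of its own. There are no other social edges, and we have used $2m+10m+60m\leq n$ agents. Each team is composed as follows.
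$$\begin{array}{c|c|c|c|c}
\hbox{visitors}&\hbox{hosts}&\hbox{anchors}&\hbox{start}&\hbox{station}\\ \hline
\hbox{two leaders}&\hbox{oscillators}&2m\ \hbox{at}\ b&(1,-0.8)&(1,0)\\
\hbox{second pair}&\hbox{oscillators}&4m\ \hbox{at}\ (1.4,0)&(0.7,0.8)&(0.5,0)\\
\hbox{third pair}&\hbox{trailers}&4m\ \hbox{at}\ (-2.4,0)&(-1.7,0.8)&(-1.5,0)
\end{array}$$
The stations are listed up to $O(\gamma)$ and are specified exactly below.

A visitor with start $z$ and station $s$ has its launchers at $z+\frac{10}9(s-z)$, which is within distance $1$ of $z$. The point $z$ is at distance more than $1.05$ from the visitor's hosts and anchors. Hence, one step with stubbornness $0$ takes the visitor exactly to $s$, and we say that it \emph{enters}. Within $O(\gamma)$ of its station, the visitor is adjacent to its anchors. Since $m\geq1/\gamma$, a step with stubbornness $0$ from there takes a leader to within $O(\gamma)$ of $b$ or $2b/3$. It takes a member of the second or third pair to within $O(\gamma)$ of $(1.12,0)$ or $(-2.12,0)$, respectively. The visitor is then at distance more than $1.1$ from its hosts, and we say that it \emph{leaves}. Visitors that have not entered or have left stay still and affect no moving agent.

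Let $a^*=(-1+5w_0,0)$ and $o^*=(0,0)$ be the initial opinions of the hosts. The teams act one after another in the following way.
\begin{itemize}
\item The leaders enter at their positions in the initial configuration. For a leader $u$, the vector $f_u/(d_u+1)$ is $(1/6,1/4)+O(\gamma)$ if the oscillators are its neighbors, and $(3/4,3/8)+O(\gamma)$ otherwise. Thus (F) holds. Each host has the same neighbors as in Lemma \ref{round}, so its proof applies. We perform $k_0$ rounds, and the leaders leave.
\item Each oscillator is now adjacent to its trailer. The second pair enters at $(4o^*-x_o-x_a)/2$. The oscillators move with stubbornness $0$ and land at $o^*$. The second pair leaves.
\item Every move of a trailer during the rounds had direction $(1,0)+O(\gamma)$ and so brought it closer to $o^*$. Thus each trailer is still adjacent to its oscillator. The third pair enters at $(4a^*-x_a-o^*)/2$. The trailers move with stubbornness $0$ and land at $a^*$. The third pair leaves.
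\end{itemize}
The hosts are now back at their initial opinions, ready for the next team. Each round contains $m$ times at which an oscillator moves by more than $\delta$. Therefore,
$$M_d(n,\delta)\geq m^2k_0\geq\Big(\frac n{144}\Big)^2\frac{c_0}{4\delta^2}.$$
\end{proof}

\section{The mixed model on the line}
On the line, an edge that appears or disappears at length $1$ changes $f_i$ by an integer, so $f_i$ modulo $1$ is unaffected. This fails in the plane, where exchanging the leaders changes $f_o$ by a small nonzero vector. Integrality is also used in \cite{CW}, for agents that always have stubbornness $0$ or always have stubbornness $1$. Here we turn it into a potential function.

Call an agent, and its move, \emph{wide} at time $t$ if it has a neighbor at distance more than $1/8$, and \emph{narrow} otherwise.

\begin{lemma}\label{wide}
Assume that $d=1$, $n\geq2$ and all initial opinions lie in $[0,n]$. Then, the total length $W$ of the wide moves is at most $64n^6$.
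\end{lemma}

\begin{proof}
The opinions stay in $[0,n]$. Let $\ell_i=|\Delta_i|$ and $A(t)=\sum_i|f_i|\ell_i$. By Lemma \ref{energy},
\begin{equation}\label{AB}
\sum_tA(t)\leq n^3/4\quad\hbox{and}\quad\sum_tB(t)\leq n^2/2.
\end{equation}
Let $\varphi_i=\dist(f_i,\mathbf{Z})$, and mark quantities at time $t+1$ with a superscript $+$. We have
$$\dist(f_i-d_i\Delta_i,\mathbf{Z})\leq\varphi_i-d_i\ell_i+4d_i|f_i|\ell_i.$$
Indeed, if $|f_i|\leq1/2$, the left side equals $\varphi_i-d_i\ell_i$, and otherwise it is at most $\varphi_i+d_i\ell_i$.

Now, $f_i^+$ equals $f_i-d_i\Delta_i+\sum_{j\sim i}\Delta_j$ plus a term $\pm(x_j^+-x_i^+)$ for each edge at $i$ that appears or disappears. Each such term is within $\big||x_j^+-x_i^+|^2-1\big|$ of an integer. Hence, with $\mathscr{L}$ the Laplacian of the profile at time $t$,
\begin{equation}\label{phi}
\varphi_i^+\leq\varphi_i-(\mathscr{L}\ell)_i+e_i,\quad\hbox{where}\quad e_i\geq0\quad\hbox{and}\quad\sum_ie_i\leq4nA+2B.
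\end{equation}

Set $\psi_i=x_i(n-x_i)\in[0,n^2/4]$ and $\Psi=\sum_i\psi_i\varphi_i\in[0,n^3/8]$, and let $q_i=\sum_{j\sim i}(x_j-x_i)^2$. Using $|\psi_i^+-\psi_i|\leq n\ell_i$, $\varphi_i\leq|f_i|$ and $d_i\ell_i\leq|f_i|$, we obtain
\begin{align*}
\langle\psi^+,\varphi\rangle&\leq\Psi+nA,\\
|\langle\psi^+-\psi,\mathscr{L}\ell\rangle|&\leq n\sum_{\{i,j\}:\,i\sim j}(\ell_i+\ell_j)|\ell_i-\ell_j|\leq n\sum_id_i\ell_i^2\leq nA,\\
-\langle\psi,\mathscr{L}\ell\rangle&=\sum_i\ell_i\sum_{j\sim i}(\psi_j-\psi_i)=\sum_i\ell_i\big((n-2x_i)f_i-q_i\big)\leq nA-\sum_i\ell_iq_i.
\end{align*}
Multiplying \eqref{phi} by $\psi_i^+$ and summing over $i$ therefore gives
$$\sum_i\ell_iq_i\leq\Psi-\Psi^++(n^3+3n)A+n^2B/2.$$
By \eqref{AB}, the sum of the left side over all times is at most $n^3/8+n^6/4+n^4\leq n^6$. A wide agent has $q_i>1/64$, and the lemma follows.
\end{proof}

Narrow moves are handled by comparison with averaging on a graph that does not change. For such linear iterations, related bounds on the distance traveled are known in the setting of relaxed projections \cite{GT}. The potential below adapts the one that Coppersmith, Tetali and Winkler \cite{CTW} use for the meeting time of two random walks scheduled by an adversary. A prime denotes the transpose.

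\begin{lemma}\label{fixed}
Let $H$ be a graph on $[n]$ with Laplacian $\mathscr{L}$. There is a seminorm $V_H$ on $\mathbf{R}^n$ such that $V_H(x)\leq2n^2\norm{\mathscr{L}x}_1$ and
$$V_H(x-D\mathscr{L}x)\leq V_H(x)-\norm{D\mathscr{L}x}_1$$
for every $D=\diag(\mu_1,\ldots,\mu_n)$ with $0\leq\mu_i\leq1/(d_H(i)+1)$.
\end{lemma}

\begin{proof}
By summing over components, we may assume that $H$ is connected. Let $g$ be the pseudoinverse of $\mathscr{L}$ and $J$ the all-ones matrix, so that $\mathscr{L}g=g\mathscr{L}=I-J/n$. The $i$-th column $h$ of $g$ has sum zero and satisfies $h'\mathscr{L}h=g_{ii}=h_i$. The Cauchy-Schwarz inequality along a path from $i$ to a vertex where $h\leq0$ gives $h_i^2\leq nh_i$. Since $g$ is positive semidefinite, $|g_{ij}|\leq n$ for all $i,j$.

Thus $\tilde c=3n^2J-ng$ is symmetric with entries in $[2n^2,4n^2]$. Let $c$ be $\tilde c$ with its diagonal replaced by zeros. For $f=-\mathscr{L}x$, define
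$$V_H(x)=\min\Big\{\sum_{i,j}\pi_{ij}c_{ij}:\ \pi\in[0,\infty)^{n\times n},\ \pi\mathbbm{1}-\pi'\mathbbm{1}=f\Big\}.$$
This is a seminorm. Transporting the positive part of $f$ to its negative part shows that $V_H(x)\leq2n^2\norm{f}_1$.

The matrix $Q=I-D\mathscr{L}$ is row stochastic, with $Q_{jj}\geq\mu_j$ and with $Q_{ij}=\mu_i$ for each edge $(i,j)$ of $H$. We have
$$QgQ'=g-D(I-J/n)-(I-J/n)D+D\mathscr{L}D,$$
so for $i\neq j$,
$$(Q\tilde cQ')_{ij}=c_{ij}-\mu_i-\mu_j+n\mu_i\mu_j\mathbbm{1}\{(i,j)\in E(H)\}.$$
Replacing $\tilde c$ with $c$ lowers this entry by at least $2n^2Q_{ij}Q_{jj}$, which is at least the last term. Hence, $(QcQ')_{ij}\leq c_{ij}-\mu_i-\mu_j$.

Take $\pi$ optimal for $x$ with zero diagonal. Since $-\mathscr{L}Qx=Q'f$, the matrix $Q'\pi Q$ is admissible for $Qx$. Therefore,
$$V_H(Qx)\leq\sum_{i\neq j}\pi_{ij}(QcQ')_{ij}\leq V_H(x)-\sum_{i\neq j}\pi_{ij}(\mu_i+\mu_j)\leq V_H(x)-\sum_i\mu_i|f_i|.$$
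\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:line}]
Groups of agents separated by a gap longer than $1$ never interact, since each group stays in its own convex hull. Treating the groups separately and translating, we may assume that Lemma \ref{wide} applies.

Let $H_{-1}$ have no edges. For $t\geq0$, let $H_t$ consist of the social edges of length at most $1/8$ at time $t$, together with the edges of $H_{t-1}$ of length at most $1/2$ at time $t$. We first bound the number $\nu$ of times $t\geq0$ with $H_{t+1}\neq H_t$.

Suppose that an edge belongs to $H_t$ but not to $H_{t+1}$, and let $s\leq t$ be the last time its length was at most $1/8$. Both endpoints are wide at times $s+1,\ldots,t$, and a narrow move at time $s$ has length at most $1/8$. Hence, the wide moves of the endpoints at times $s,\ldots,t$ have total length at least $1/2-1/8-2/8=1/8$. These time intervals are disjoint for successive removals of the same edge, and each agent lies on fewer than $n$ edges. Thus there are at most $8nW$ removals, and $\nu\leq n^2+16nW$.

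Write $\Delta=\Delta^{\rm nar}+\Delta^{\rm wide}$ for the narrow and wide moves at time $t$. A narrow agent has the same neighbors in $H_t$ as in the profile. Apply Lemma \ref{fixed} with $\mu_i=0$ for the wide agents, and use $V_H(y)\leq4n^3\norm{y}_1$ for the remaining part. This gives
$$\norm{\Delta^{\rm nar}}_1\leq V_{H_t}(x(t))-V_{H_t}(x(t+1))+4n^3\norm{\Delta^{\rm wide}}_1.$$
The edges of $H_t$ have length at most $1/2$ at time $t$, so $V_{H_t}(x(t))\leq n^4$. Summing over the $\nu+1$ time intervals on which $H_t$ is constant, and using $W\leq64n^6$, we conclude that
$$K(1)\leq W+(\nu+1)n^4+4n^3W=O(n^{11}).$$
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHK} P. Berenbrink, M. Hoefer, D. Kaaser, P. Lenzner, M. Rau and D. Schmand, Asynchronous opinion dynamics in social networks, arXiv:2201.12923.

\bibitem{Ch} B. Chazelle, The total $s$-energy of a multiagent system, \emph{SIAM J. Control Optim.}, 49 (2011), 1680--1706.

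\bibitem{CW} B. Chazelle and C. Wang, Inertial Hegselmann-Krause systems, \emph{IEEE Trans. Automat. Control}, 62 (2017), 3905--3913.

\bibitem{CTW} D. Coppersmith, P. Tetali and P. Winkler, Collisions among random walks on a graph, \emph{SIAM J. Discrete Math.}, 6 (1993), 363--374.

\bibitem{ET} S. R. Etesami and B. Touri, Heterogeneous Hegselmann-Krause dynamics need not converge, arXiv:2610.20783.

\bibitem{GT} C. S. G\"unt\"urk and N. T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements, preprint, 2019.

\bibitem{HOW} P. Hegarty, D. Ognissanti and E. Wedin, Non-freezing of the proximity digraph and non-pseudostable convergence in heterogeneous Hegselmann-Krause models: Counterexamples to conjectures and results of Mirtabatabaei and Bullo, arXiv:2610.03229.

\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: Models, analysis, and simulation, \emph{J. Artificial Societies and Social Simulation}, 5 (2002), no. 3.

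\bibitem{mHK} H.-L. Li, Mixed Hegselmann-Krause dynamics, arXiv:2010.03050.

\bibitem{mHK2} H.-L. Li, Mixed Hegselmann-Krause dynamics II, arXiv:2112.13348.

\bibitem{PZ} A. V. Proskurnikov and I. Zabarianska, Cycles of arbitrary period in multidimensional heterogeneous Hegselmann-Krause dynamics, arXiv:2611.21656.

\end{thebibliography}

\end{document}
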